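# Convergence of PALM-IVA-G to the Global Maximum of the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian independent vector analysis (IVA-G) separates $N$ sources jointly in $K$ datasets by maximizing a non-concave likelihood. Cosserat *et al.* proved that their proximal alternating algorithm, PALM-IVA-G, converges to a critical point of a regularized cost. We prove that the same iteration reaches the global maximum likelihood estimate. This holds for all $K$ and $N$, for almost every IVA-G model, and from every initial demixing tensor. It requires a specific data-independent initialization of the precision matrices, suitable hyperparameters, and a sample size polynomial in the dimensions and the conditioning of the model. Convergence is linear, and accuracy $\xi$ takes a polynomial multiple of $\log(1/\xi)$ steps. We also treat data that follow no model. For generic data, almost every initialization leads at a linear rate to a nondegenerate local minimizer. For two datasets and any nonsingular covariance, almost every initialization leads to a global minimizer. Counterexamples show that this last property fails for every $K\ge3$.

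**Index Terms.** IVA, PALM algorithm, maximum likelihood, global optimality, linear convergence.

## I. Introduction

Joint blind source separation recovers latent sources from several related datasets, each of which is an unknown linear mixture. *Independent vector analysis* (IVA) [2] groups corresponding sources into *source component vectors* (SCVs) and assumes these vectors to be independent. When they are Gaussian, one obtains the IVA-G model [3], whose likelihood depends only on the empirical covariance.

The statistical side of IVA-G is well understood. Local stability conditions appear in [3], and identifiability conditions and performance bounds in [4]. Multiset canonical correlation analysis also separates the sources when their correlations are suitably distinct [5]. Computing the *maximum likelihood* (ML) estimate is more delicate. Even with known source covariances, the likelihood equations have non-optimal solutions [6].

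Cosserat, Gabrielson, Chouzenoux, Pesquet and Adali [1] applied *proximal alternating linearized minimization* (PALM) [8] to the demixing and precision matrices. Their main result [1, Thm. 2] is that the iterates converge to a critical point of a cost in which the eigenvalues of the precision matrices are bounded below. It gives no rate, and the limit may be a saddle point or a poor local minimizer. We know of no stronger published guarantee for this algorithm.

General results do not settle these points. Rates follow from a Łojasiewicz exponent once that exponent is known, and global minimizers attract nearby initializations [9]. Saddle avoidance [10] has been proved for PALM on smooth coercive costs with small constant steps [11], and for gradient descent with a line search [12]. PALM-IVA-G has logarithmic barriers, a nonsmooth stepsize rule and loops of variable length. Moreover, its cost has non-global local minimizers, so avoiding saddles is not enough.

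This paper makes three contributions.

1. Our main result, Theorem 2, replaces the critical point of [1] by the global ML estimate, with a linear rate and polynomial sample and iteration bounds.
2. Theorem 1 treats arbitrary data. It removes the eigenvalue constraint and gives generic linear convergence to local minimizers, which are global when $K=2$.
3. Proposition 1 shows that the restriction to $K=2$ is sharp, and that Theorem 2 needs a condition on the initialization.

Section II sets up the problem, and Section III studies the cost and the algorithm. Section IV states the theorems, Section V gives the counterexamples, and Section VI lists what remains open. The longer proofs are in the appendices.

## II. The IVA-G problem

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_{\rm S}$ for the Frobenius and spectral norms. The diagonal and off-diagonal parts of a matrix $M$ are $\operatorname{Diag}M$ and $\operatorname{off}M$, and $[M,M']=MM'-M'M$. We set $\omega(x)=x-1-\log x$. Linear convergence means that the distance to the limit is bounded by a decreasing geometric sequence.

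Relative to a parameter $\Omega\ge2$, the notation $x\lesssim y$ means $x\le\Omega^q y$ for an absolute constant $q$. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ are used in the same sense.

### B. IVA-G model

Let $K,N\ge2$. The datasets $X^{[k]}\in\mathbb R^{N\times V}$ are stacked into $X\in\mathbb R^{KN\times V}$. As in [1], the matrix $\widehat R=XX^\top/V$ is assumed positive definite. Its $N\times N$ blocks are $\widehat R^{[k,l]}$.

Under the IVA-G model, $X^{[k]}=A^{[k]}S^{[k]}$ with $A^{[k]}$ invertible. The columns are independent samples, and the SCVs are independent centered Gaussian vectors with covariances $\Sigma_n\succ0$, scaled to have unit diagonal. The population covariance $R_\circ$ then has blocks
$$R_\circ^{[k,l]}=A^{[k]}\operatorname{Diag}\big((\Sigma_1)_{kl},\dots,(\Sigma_N)_{kl}\big)A^{[l]\top}.$$
The model is used only in Theorem 2 and Proposition 1(i).

### C. Cost functions

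The unknown is $z=(\mathcal W,\mathcal C)$. It consists of $K$ invertible $N\times N$ matrices $W^{[k]}$, with rows $w_n^{[k]\top}$, and $N$ positive definite $K\times K$ matrices $C_n$. Let $\mathcal D$ be the set of such $z$, and put $d_{n,k}=(C_n)_{kk}$.

We index $KN\times KN$ matrices by pairs $(k,n)$. Let $\mathbf W$ be block diagonal with blocks $W^{[k]}$, and let $\mathbf C$ have $(k,l)$ block $\operatorname{Diag}((C_1)_{kl},\dots,(C_N)_{kl})$. With $\Theta(z)=\mathbf W^\top\mathbf C\mathbf W$, the normalized negative log-likelihood is, up to a constant,
$$J(z)=\tfrac12\operatorname{tr}(\Theta\widehat R)-\tfrac12\log\det\Theta=J_{\rm low}+\tfrac12\operatorname{tr}\omega\big(\widehat R^{1/2}\Theta\widehat R^{1/2}\big),\tag{1}$$
where $J_{\rm low}=\frac12(KN+\log\det\widehat R)$. For $\alpha>0$, the penalized cost of [1] is
$$F(z)=J(z)+\frac\alpha2\sum_{n,k}(d_{n,k}-1)^2=h(z)+f(\mathcal W)+g(\mathcal C).$$
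Here $f=-\sum_k\log|\det W^{[k]}|$, $g=-\frac12\sum_n\log\det C_n$, and $h$ collects the trace and the penalty.

### D. Ambiguities

Multiplying $w_n^{[k]}$ by $s\ne0$ and dividing row and column $k$ of $C_n$ by $s$ leaves $\Theta$ unchanged. The choice $s=\sqrt{d_{n,k}}$ for all $(n,k)$ gives the *normalization* $\bar z$ of $z$. It belongs to
$$\mathcal D_1=\{z\in\mathcal D:\ d_{n,k}=1\text{ for all }n,k\},$$
which is an open subset of an affine space. We write $J_1$ for the restriction of $J$ to $\mathcal D_1$, and $H$ for its Hessian.

Sign changes ($s=-1$) and renumberings of the SCVs generate a finite group $\mathcal G$ of isometries of $\mathcal D_1$ that preserve $\Theta$.

## III. Minimization algorithm

### A. Mathematical properties of the cost

A critical point of $J_1$ is *second-order* if $H\succeq0$, and a *nondegenerate minimizer* if $H\succ0$.

**Lemma 1.**

(i) If $z\in\mathcal D_1$ and $\|\Theta(z)^{\pm1}\|_{\rm S}\le\Omega$, then $\|\mathbf W^{\pm1}\|_{\rm S}^2\le\Omega$ and $\|\mathbf C^{\pm1}\|_{\rm S}\le\Omega^2$. The sublevel sets of $J_1$ are compact.

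(ii) $F$ and $J_1$ have the same critical points and the same global minimizers. These are respectively critical points and global minimizers of $J$. At a critical point, $\nabla^2F$ is congruent to $H\oplus\alpha I$.

*Proof.* On $\mathcal D_1$, the diagonal blocks of $\Theta$ are $W^{[k]\top}W^{[k]}$. Together with $\mathbf C=\mathbf W^{-\top}\Theta\mathbf W^{-1}$ and (1), this gives (i). The map $z\mapsto(\bar z,d)$ is a diffeomorphism from $\mathcal D$ onto $\mathcal D_1\times(0,\infty)^{KN}$. In these coordinates,
$$J=J_1(\bar z),\qquad F=J_1(\bar z)+\tfrac\alpha2\|d-\mathbf 1\|^2,\tag{2}$$
which gives (ii). ∎

Let $\mathcal N(\mathcal C)$ be the space of block diagonal antisymmetric matrices $E$, with blocks $E^{[k]}$, that commute with $\mathbf C$. The commutation relation reads
$$(C_n)_{kl}\,E^{[l]}_{nm}=E^{[k]}_{nm}\,(C_m)_{kl}\quad\text{for all }k,l,n,m.\tag{3}$$
The next lemma is an infinitesimal form of the identifiability condition of [3], [4]. The differential $d\Theta$ is taken along $\mathcal D_1$.

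**Lemma 2.** At $z\in\mathcal D_1$, we have $\ker d\Theta=\{(E\mathbf W,0):E\in\mathcal N(\mathcal C)\}$. At a second-order critical point, $\ker d\Theta\subset\ker H$, with equality if $\Theta(z)=\widehat R^{-1}$.

**Lemma 3.** Let $\mathcal E$ be the set of $\widehat R\succ0$ for which $J_1$ has a second-order critical point with singular Hessian. Then $\mathcal E$ lies in the zero set of a nonzero polynomial.

In particular, $\widehat R\notin\mathcal E$ almost surely whenever $X$ has a density and $V\ge KN$.

**Lemma 4.** If $K=2$, every second-order critical point satisfies $\Theta(z)=\widehat R^{-1}$ and is therefore a global minimizer.

Lemmas 2–4 are proved in Appendix A.

### B. The PALM-IVA-G algorithm

Let $\varrho$ be the largest spectral norm of the $K$ block columns of $\widehat R$. Given $\gamma_{\mathcal W}\in(0,1)$ and $\gamma_{\mathcal C}\in(0,2)$, the stepsizes are
$$a=a(\mathcal C)=\frac{\gamma_{\mathcal W}}{\varrho\max_n\|C_n\|_{\rm S}},\qquad b=\frac{\gamma_{\mathcal C}}\alpha.$$

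> **Algorithm 1 (PALM-IVA-G [1]).** Fix $\delta>0$, integers $\bar n_{\mathcal W},\bar n_{\mathcal C}\ge1$, and $z_0\in\mathcal D$. Iteration $i$ transforms $z_i=(\mathcal W^{(i)},\mathcal C^{(i)})$ into $z_{i+1}$ as follows.
>
> 1. Repeat $\mathcal W\leftarrow\operatorname{prox}_{af}(\mathcal W-a\nabla_{\mathcal W}h)$. Stop once every row of the increment has squared norm at most $2N\delta$, or after $\bar n_{\mathcal W}$ steps.
> 2. Repeat $\mathcal C\leftarrow\operatorname{prox}_{bg}(\mathcal C-b\nabla_{\mathcal C}h)$. Stop once every row of the increment has squared norm at most $2K\delta$, or after $\bar n_{\mathcal C}$ steps.

The first proximity operator maps each singular value $\sigma$ to $(\sigma+\sqrt{\sigma^2+4a})/2$. It is multivalued at singular matrices, where any selection is allowed. The second maps each eigenvalue $\lambda$ to $(\lambda+\sqrt{\lambda^2+2b})/2$. Signed eigenvalues are needed here, because the argument may be indefinite.

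**Remark 1.** In [1], these eigenvalues are also clipped from below at a small $\epsilon>0$. We analyze $\epsilon=0$. The cost is then not coercive, since $F(\mathcal W/\sqrt s,s\mathcal C)$ stays bounded as $s\to0$. By Theorem 1(i), each run nevertheless keeps its eigenvalues above some $\epsilon_0>0$, depending on the run. It is therefore also the run of the clipped algorithm for every $\epsilon\le\epsilon_0$.

We have $\nabla_{\mathcal W}h=\mathcal M_{\mathcal C}\mathcal W$ for a self-adjoint operator $\mathcal M_{\mathcal C}$, and
$$0\le\langle\mathcal W,\mathcal M_{\mathcal C}\mathcal W\rangle=\operatorname{tr}(\mathbf C\mathbf W\widehat R\mathbf W^\top)\le(\gamma_{\mathcal W}/a)\|\mathcal W\|^2.$$
Put $P_{\mathcal W}=a^{-1}I-\mathcal M_{\mathcal C}\succ0$ and $P_{\mathcal C}=b^{-1}I-\alpha\operatorname{Diag}$. The optimality conditions of the two kinds of step are
$$\nabla_{\mathcal W}F(\mathcal W^+,\mathcal C)=P_{\mathcal W}(\mathcal W-\mathcal W^+),\qquad\nabla_{\mathcal C}F(\mathcal W,\mathcal C^+)=P_{\mathcal C}(\mathcal C-\mathcal C^+).\tag{4}$$
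These steps decrease $F$ by at least, respectively,
$$\frac{1-\gamma_{\mathcal W}}{2a}\|\mathcal W^+-\mathcal W\|^2\quad\text{and}\quad\frac12\sum_n\operatorname{tr}\omega\big((C_n^+)^{-1/2}C_n(C_n^+)^{-1/2}\big).\tag{5}$$
The first bound is the usual proximal descent inequality. For the second, (4) shows that the exact decrease is the displayed Bregman divergence of $g$ plus $b^{-1}\|\mathcal C^+-\mathcal C\|^2-\frac\alpha2\|\operatorname{Diag}(\mathcal C^+-\mathcal C)\|^2\ge0$.

The next lemma gives estimates that remain valid when some $d_{n,k}$ are very small. Define
$$\Delta_i=F(z_i)-F(z_{i+1}),\quad\mu_i=\min_{n,k}d^{(i)}_{n,k},\quad\nu_i=\max_{n,k}d^{(i)}_{n,k},\quad m_i=\sqrt{\nu_i/\mu_i},$$
$$\Gamma(z)=\|\nabla J_1(\bar z)\|+\alpha\sum_{n,k}d_{n,k}|d_{n,k}-1|.$$

**Lemma 5.** Let $\Omega\ge2$ bound $K$, $N$, $\bar n_{\mathcal C}$, $\alpha$, $\gamma_{\mathcal W}^{-1}$, $(1-\gamma_{\mathcal W})^{-1}$, $\gamma_{\mathcal C}^{-1}$, $\|\widehat R^{\pm1}\|_{\rm S}$ and $\nu_i$. Suppose that it also bounds $\|\Theta^{\pm1}\|_{\rm S}$ at all points visited in iteration $i$. Then, relative to $\Omega$:

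(a) $d^{(i+1)}_{n,k}\asymp d^{(i)}_{n,k}$ and $|\log(d^{(i+1)}_{n,k}/d^{(i)}_{n,k})|\lesssim\sqrt{\Delta_i}$. The $\mathcal C$-steps have total length $O(\sqrt{\Delta_i})$.

(b) $\|\mathcal W^{(i)}\|\asymp\mu_i^{-1/2}$. The $\mathcal W$-steps have total length $O(\|\mathcal W^{(i)}\|\sqrt{\bar n_{\mathcal W}\Delta_i}/m_i)$.

(c) $\Gamma(z_{i+1})\lesssim m_i\sqrt{\Delta_i}$.

The proof is in Appendix B.

## IV. Convergence results

We begin with arbitrary data and arbitrary admissible parameters.

**Theorem 1 (Arbitrary data).** Let $\widehat R\succ0$.

(i) From every $z_0\in\mathcal D$, the iterates of Algorithm 1, inner ones included, converge to a critical point $z^*\in\mathcal D_1$ of both $F$ and $J$. Convergence is linear if $z^*$ is a nondegenerate minimizer or if $\Theta(z^*)=\widehat R^{-1}$.

If $\gamma_{\mathcal C}\neq1$, the following statements also hold for Lebesgue-almost every $z_0$.

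(ii) The limit $z^*$ is a second-order critical point.

(iii) If $\widehat R\notin\mathcal E$, then $z^*$ is a nondegenerate minimizer and convergence is linear.

(iv) If $K=2$, then $z^*$ is a global minimizer and convergence is linear, even when $\widehat R\in\mathcal E$.

The proof is in Appendix C. To obtain global optimality for every $K$, we use the model.

**Assumption 1.** The correlations with the first dataset distinguish the SCVs:
$$\kappa:=\min_{k\ge2}\ \min_{n\ne m}\big|(\Sigma_n)_{1k}^2-(\Sigma_m)_{1k}^2\big|>0.$$

This holds for almost every choice of the $\Sigma_n$, and almost surely in the four simulation scenarios of [1]. For small $t>0$, we initialize the precision matrices independently of the data:
$$C_n^{(0)}=\begin{pmatrix}1+nt&-\eta^\top\\-\eta&I_{K-1}\end{pmatrix},\qquad\eta=(\eta_2,\dots,\eta_K)^\top=(t,t^2,\dots,t^2)^\top.\tag{6}$$

**Theorem 2 (Convergence to the ML estimate).** There is an absolute constant $p$ with the following property. Let Assumption 1 hold, and let $\Lambda\ge2$ bound
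$$K,\ N,\ \kappa^{-1},\ \|R_\circ^{\pm1}\|_{\rm S},\ \bar n_{\mathcal C},\ \gamma_{\mathcal W}^{-1},\ (1-\gamma_{\mathcal W})^{-1},\ \gamma_{\mathcal C}^{-1}.$$
Start Algorithm 1 from (6) and from **any** invertible demixing matrices. Suppose that
$$\max\{\|\widehat R-R_\circ\|,\,t,\,\alpha\}\le\Lambda^{-p},\qquad\delta\le t^6,\qquad\bar n_{\mathcal W}\ge\Lambda^p\,\frac{J(z_0)-J_{\rm low}}{\delta}.$$
Then $(z_i)$ converges linearly to a global minimizer $\hat z$ of both $F$ and $J$. The global minimizers of $F$ form the single orbit $\mathcal G\hat z$. Moreover, for every $i\ge1$,
$$\Lambda^{-p}\operatorname{dist}(\bar z_i,\mathcal G\hat z)^2\le J(z_i)-J(\hat z)\le\max\big\{(1-\Lambda^{-p})^{i},\ \Lambda^p\alpha\big\}.\tag{7}$$

The proof is in Appendix D. The first inner loop works on a likelihood with guessed source covariances, as in the quasi-ML approach of [7]. In general, that problem has non-optimal critical points. The guess (6) is designed so that *all* its approximate critical points nearly separate the sources, in the same order in every dataset. The distinct weights $1+nt$ force a diagonalization, a device familiar from Brockett's work [13]. After one iteration, the cost lies below every non-global critical value.

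**Remark 2 (Sample size).** Under the model,
$$\mathbb E\|\widehat R-R_\circ\|^2=\big((\operatorname{tr}R_\circ)^2+\operatorname{tr}R_\circ^2\big)/V\le2\Lambda^6/V.$$
By Markov's inequality, the condition on $\widehat R$ holds with probability at least $1-2\Lambda^{2p+6}/V$.

**Remark 3 (Number of steps).** Given $\xi\in(0,1/2)$, take $t=\Lambda^{-p}$, $\delta=t^6$, $\alpha=\Lambda^{-p}\xi$, and identity initial demixing matrices. Then $\bar n_{\mathcal W}$ can be chosen polynomial in $\Lambda$. By (7), the algorithm reaches $J-\min J\le\xi$ within $\Lambda^{q}\log(1/\xi)$ proximal steps, for an absolute constant $q$.

## V. Counterexamples

**Proposition 1.** Fix the parameters of Algorithm 1. In each of the following cases, a nonempty open set of initializations leads to a local minimizer that is not global.

(i) $K\ge4$ and $N\ge2$, for a suitable model satisfying Assumption 1 and every $\widehat R$ close enough to $R_\circ$.

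(ii) $K=3$ and $N=2$, for every $\widehat R$ in a suitable nonempty open set.

The proof is in Appendix E. Thus Theorem 1(iv) fails for every $K\ge3$, and Theorem 2 cannot hold for almost every $z_0$, however large $V$ is. Case (i) is a Gaussian instance of the block permutation problem observed in audio IVA [14].

## VI. Conclusion

With the initialization (6) and suitable parameters, PALM-IVA-G computes the global ML estimate of a generic IVA-G model from polynomially many samples and steps. For generic data without a model, it converges linearly to a nondegenerate minimizer from almost every initialization.

The results are theoretical. The exponent $p$ has been neither computed nor optimized, and Theorem 2 does not cover the value $\alpha=1$ used in the experiments of [1]. We also do not know whether almost every initialization succeeds for $K=3$ when the data follow the model.

## Appendix A. Proofs of Lemmas 2–4

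### Proof of Lemma 2

Write a tangent vector as $(E\mathbf W,\dot{\mathbf C})$, with $E$ block diagonal. It lies in $\ker d\Theta$ exactly when
$$E^\top\mathbf C+\mathbf CE+\dot{\mathbf C}=0.$$
The diagonal blocks of $\mathbf C$ are $I$ and those of $\dot{\mathbf C}$ vanish. Hence $E$ is antisymmetric and $\dot{\mathbf C}=-[\mathbf C,E]$. The entries of $[\mathbf C,E]$ with equal source indices vanish, and $\dot{\mathbf C}$ is supported on these entries. So both matrices are zero. The converse inclusion is immediate.

For $E\in\mathcal N(\mathcal C)$, the matrix $\Theta$ is constant along $\tau\mapsto(e^{\tau E}\mathbf W,\mathcal C)$. At a critical point, the velocity $v$ of this curve therefore satisfies $\langle v,Hv\rangle=0$. If $H\succeq0$, then $Hv=0$. Finally, if $\Theta(z)=\widehat R^{-1}$, then (1) gives, for every tangent vector $v$,
$$\langle v,Hv\rangle=\tfrac12\|\widehat R^{1/2}(d\Theta\,v)\widehat R^{1/2}\|^2.\tag{8}$$
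The two kernels are then equal. ∎

### Proof of Lemma 3

We use three standard facts [15]. Projections of semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets indexed by an open set has a selection that is $C^1$ on a nonempty open subset. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

The derivatives of $J_1$ are rational in $(z,\widehat R)$, so $\mathcal E$ is semialgebraic. Suppose that it has an interior point. Then, on some open set, there is a $C^1$ map $R\mapsto z(R)$ selecting a second-order critical point with singular Hessian. Differentiating the identity $\nabla J_1=\frac12d\Theta^*(R-\Theta^{-1})=0$ gives
$$H\,z'(R)=-\tfrac12d\Theta^*.$$
Thus $\operatorname{ran}d\Theta^*\subset\operatorname{ran}H$, and Lemma 2 gives the reverse inclusion. In particular, $\ker H=\ker d\Theta$.

For each tangent vector $v$, there is consequently a symmetric $\dot R$ with $Hv=Hz'(R)\dot R$. The difference $v-z'(R)\dot R$ lies in $\ker d\Theta$, so its $\mathcal C$-component is zero. Hence $R\mapsto\mathcal C(R)$ is a submersion into the tensors with unit diagonals, and its image is open.

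This image contains a tensor with $(C_n)_{kl}^2\ne(C_m)_{kl}^2$ for all $n\ne m$ and $k\ne l$. For that tensor, (3) applied to $(k,l)$ and to $(l,k)$ gives $\mathcal N(\mathcal C)=\{0\}$. Then $H$ is nonsingular, a contradiction. ∎

### Proof of Lemma 4

Let $Q=\mathbf W\widehat R\mathbf W^\top-\mathbf C^{-1}$, and let $Q_{nm}$ be its $K\times K$ submatrix with source indices $(n,m)$. Then
$$\nabla_{C_n}J=\tfrac12Q_{nn},\qquad\big((\nabla_{W^{[k]}}J)W^{[k]\top}\big)_{nm}=(C_nQ_{nm})_{kk}.$$
All these quantities vanish at a critical point. Fix $n\ne m$, and write $Q_{nm}=(q_{kl})$ and $c_n=(C_n)_{12}$. The equations for $(n,m)$ and $(m,n)$ read
$$c_nq_{21}=c_mq_{12}=-q_{11},\qquad c_nq_{12}=c_mq_{21}=-q_{22}.\tag{9}$$

Define $E$ by $E^{[1]}_{nm}=-E^{[1]}_{mn}=q_{12}$ and $E^{[2]}_{nm}=-E^{[2]}_{mn}=q_{21}$, with all other entries zero. By (9), it satisfies (3). By Lemma 2, the derivative of $\nabla J_1$ along $(e^{\tau E}\mathbf W,\mathcal C)$ vanishes at $\tau=0$.

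Along this curve, $Q$ becomes $e^{\tau E}Qe^{-\tau E}$. The off-diagonal entry of $Q_{mm}$ therefore gives
$$0=[E,Q]_{(1,m),(2,m)}=-q_{12}^2-q_{21}^2.$$
By (9), $Q_{nm}=0$. Hence $Q=0$, that is, $\Theta=\widehat R^{-1}$. ∎

## Appendix B. Proof of Lemma 5

Apply Lemma 1(i) to the normalization of each visited point. This gives $\|w_n^{[k]}\|^2\asymp1/d_{n,k}$, and $C_n\asymp\operatorname{Diag}C_n$ in the Loewner order.

*(a)* The tensor $\mathcal W$ is fixed during the $\mathcal C$-loop. All values of $d_{n,k}$ in that loop are therefore comparable, and all values of $C_n$ are comparable to $L_n=\operatorname{Diag}C_n^{(i+1)}$. Since $\omega(x)\gtrsim(x-1)^2$ for $0<x\lesssim1$, (5) shows that each $\mathcal C$-step satisfies
$$\|L_n^{-1/2}(C_n^+-C_n)L_n^{-1/2}\|\lesssim\sqrt{\Delta_i}.\tag{10}$$
There are at most $\Omega$ such steps and $\|L_n\|\lesssim1$, so (a) follows.

*(b)* We have $a\asymp1/\nu_i$. By (5), the squared lengths of the $\mathcal W$-steps sum to $O(\Delta_i/\nu_i)$. Also $\|\mathcal W^{(i)}\|\asymp\mu_i^{-1/2}$, so $\nu_i^{-1/2}\asymp\|\mathcal W^{(i)}\|/m_i$. The Cauchy–Schwarz inequality gives (b).

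*(c)* Write $d=d^{(i+1)}$. Let $\Phi$ be the linear rescaling that sends $\bar z_{i+1}$ to $z_{i+1}$. The vector $u=\nabla(F\circ\Phi)(\bar z_{i+1})$ has components
$$d_{n,k}^{-1/2}\nabla_{w_n^{[k]}}F(z_{i+1})\quad\text{and}\quad L_n^{1/2}\nabla_{C_n}F(z_{i+1})L_n^{1/2}.$$
Those of the second kind are $O(\sqrt{\Delta_i})$, by (4) and (10).

For those of the first kind, (4) gives $\|\nabla_{\mathcal W}F(\mathcal W^{(i+1)},\mathcal C^{(i)})\|\lesssim\sqrt{\nu_i\Delta_i}$, which contributes $O(m_i\sqrt{\Delta_i})$. Replacing $\mathcal C^{(i)}$ by $\mathcal C^{(i+1)}$ adds
$$\sum_l\frac{(C_n^{(i+1)}-C_n^{(i)})_{kl}}{\sqrt{d_{n,k}d_{n,l}}}\ \widehat R^{[k,l]}\sqrt{d_{n,l}}\,w_n^{[l]}=O(\sqrt{\Delta_i}).$$
Hence $\|u\|\lesssim m_i\sqrt{\Delta_i}$.

Finally, $F\circ\Phi=J+\frac\alpha2\sum_{n,k}(d_{n,k}(C_n)_{kk}-1)^2$. The component of $u$ tangent to $\mathcal D_1$ is thus $\nabla J_1(\bar z_{i+1})$. The rescaling of index $(n,k)$ by $s=e^{-\tau}$ preserves $J$ and has velocity $O(1)$ at $\bar z_{i+1}$. The derivative of $F\circ\Phi$ along it is $2\alpha d_{n,k}(d_{n,k}-1)$. Therefore $\Gamma(z_{i+1})\lesssim\|u\|$. ∎

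## Appendix C. Proof of Theorem 1

In this appendix, implied constants may depend on the run but not on $i$.

### a) A one-sided Łojasiewicz inequality

By (1) and descent, Lemma 5 holds with a single $\Omega$ for all $i$. Let $F_\infty=\lim F(z_i)$ and $e_i=F(z_i)-F_\infty$. We claim that, for some $\theta\in[1/2,1)$ and all large $i$,
$$e_i^\theta\lesssim\Gamma(z_i).\tag{11}$$

The points $(\bar z_i,d^{(i)})$ lie in the compact set $\{J_1\le F(z_0)\}\times[0,\Omega]^{KN}$, to which $F$ and $\Gamma$ extend continuously. By a finite covering, it suffices to prove (11) near each cluster point $(z',d')$. This is immediate if $\Gamma>0$ there.

Otherwise, $\nabla J_1(z')=0$ and every $d'_{n,k}$ is $0$ or $1$. A coordinate with $d'_{n,k}=0$ contributes $\frac\alpha2d_{n,k}(d_{n,k}-2)\le0$ to $F-F_\infty$. Near the cluster point, therefore,
$$F-F_\infty\le|J_1(\bar z)-J_1(z')|+\frac\alpha2\sum_{d'_{n,k}=1}(d_{n,k}-1)^2.$$
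The sum is $O(\Gamma^2)$. Since $J_1$ is real analytic, the Łojasiewicz inequality [16] gives $|J_1-J_1(z')|^\theta\lesssim\|\nabla J_1\|$ near $z'$, for some $\theta\in[1/2,1)$. This proves (11).

### b) Convergence

We adapt the finite-length argument of [8] to relative step lengths. If some $e_i$ is zero, all later steps vanish, and Lemma 5(c) shows that the final point is critical.

Otherwise, put $\ell_i=\sqrt{\Delta_i}/m_i$. For large $i$, (11) and Lemma 5(c) give $0<e_i^\theta\lesssim m_{i-1}^2\ell_{i-1}$. Concavity and $m_i\asymp m_{i-1}$ yield
$$e_i^{1-\theta}-e_{i+1}^{1-\theta}\ge(1-\theta)\frac{\Delta_i}{e_i^\theta}\gtrsim\frac{\ell_i^2}{\ell_{i-1}}\ge2\ell_i-\ell_{i-1}.$$
Summing shows that $\sum_i\ell_i<\infty$.

By Lemma 5(b), $\|\mathcal W^{(i+1)}\|\le(1+O(\ell_i))\|\mathcal W^{(i)}\|$. So $\mathcal W^{(i)}$ is bounded, $\inf_i\mu_i>0$, and $\sum_i\sqrt{\Delta_i}<\infty$. All iterates thus stay in a compact subset of $\mathcal D$ and trace a path of finite length. Their limit $z^*$ satisfies $\Gamma(z^*)=0$. It therefore lies in $\mathcal D_1$ and is critical.

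### c) Linear rate

In both cases listed in (i), we have $J_1-J_1(z^*)\lesssim\|\nabla J_1\|^2$ near $z^*$. This is clear when $H\succ0$.

When $\Theta(z^*)=\widehat R^{-1}$, the points $(e^E\mathbf W^*,\mathcal C^*)$ with small $E\in\mathcal N(\mathcal C^*)$ form a manifold of minimizers. By Lemma 2, its tangent space at $z^*$ is $\ker H$. Write a nearby $z\in\mathcal D_1$ as its projection on this manifold plus a normal vector $v$. Taylor's formula gives $J_1(z)-J_1(z^*)\lesssim\|v\|^2\lesssim\langle\nabla J_1(z),v\rangle$, which implies the inequality.

By (2) and Lemma 5(c), it follows that $e_{i+1}\lesssim\Gamma(z_{i+1})^2\lesssim e_i-e_{i+1}$. Hence $e_i$ decays geometrically, and so do the step lengths, which are $O(\sqrt{e_i})$. This proves (i).

### d) Avoidance of saddle points

We follow the strategy of [10], but apply it to the inverse steps, which are more regular than the forward ones. Since $\gamma_{\mathcal C}\ne1$, the operator $P_{\mathcal C}$ is invertible. By (4), each step is undone by one of the locally Lipschitz maps
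$$\Psi_{\mathcal W}(z)=\big(\mathcal W+P_{\mathcal W}^{-1}\nabla_{\mathcal W}F(z),\ \mathcal C\big),\qquad\Psi_{\mathcal C}(z)=\big(\mathcal W,\ \mathcal C+P_{\mathcal C}^{-1}\nabla_{\mathcal C}F(z)\big).$$
The increments tend to zero, so each inner loop eventually has a single step. From then on, $z_i=\Psi(z_{i+1})$ with $\Psi=\Psi_{\mathcal W}\circ\Psi_{\mathcal C}$.

Let $z^*$ be the limit of a run, and suppose that $\nabla^2F(z^*)$, with blocks $F_{jk}$, has a negative eigenvalue. The factor $P_{\mathcal W}^{-1}$ is only Lipschitz in $\mathcal C$, but it multiplies a smooth function vanishing at $z^*$. Hence $\Psi$ has a derivative $T$ at $z^*$, and $\Psi-T$ has arbitrarily small Lipschitz constant on small balls around $z^*$.

The equation $Tv=\lambda v$ is equivalent to
$$\begin{pmatrix}F_{11}+(1-\lambda)P_{\mathcal W}&\lambda F_{12}\\F_{21}&F_{22}+(1-\lambda)P_{\mathcal C}\end{pmatrix}v=0.$$
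For $\lambda\in[0,1]$, replacing the off-diagonal blocks by $\sqrt\lambda F_{12}$ and $\sqrt\lambda F_{21}$ gives a symmetric matrix $Z(\lambda)$ with the same determinant. We have $Z(1)=\nabla^2F(z^*)$ and
$$Z(0)=(a^{-1}I+\nabla^2f)\oplus(b^{-1}I+\nabla^2g)\succeq0.$$
The last inequality is the limit of the second-order optimality conditions of the proximal steps. So $Z(\lambda)$ is singular for some $\lambda\in[0,1)$, and this $\lambda$ is an eigenvalue of $T$.

We now use the standard cone argument [17]. Split the space as $\mathcal X\oplus\mathcal Y$, where $\mathcal X\ne\{0\}$ is the spectral subspace of $T$ for $|\lambda|<1$ and $\mathcal Y$ is the complementary one. Choose norms and constants $0<\lambda_1<\lambda_2<1$ such that $|Tx|\le\lambda_1|x|$ on $\mathcal X$ and $|Ty|\ge\lambda_2|y|$ on $\mathcal Y$. Use the maximum norm on the sum. Take a ball $U$ around $z^*$ on which $\Psi-T$ is $\frac12(\lambda_2-\lambda_1)$-Lipschitz, and put $\lambda_3=\frac12(\lambda_1+\lambda_2)$.

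Let $(x_i,y_i)$ be the difference of two infinite sequences in $U$ satisfying $z_i=\Psi(z_{i+1})$. If $|x_{i+1}|\le|y_{i+1}|$, then $|x_i|\le\lambda_3|y_{i+1}|\le|y_i|$. Thus $|x_0|>|y_0|$ would force $|x_i|>|y_i|$ and $|x_i|\le\lambda_3|x_{i+1}|$ for all $i$, which is impossible in a bounded set. So $|x_0|\le|y_0|$. The first terms of such sequences therefore lie in a Lipschitz graph over a subset of $\mathcal Y$, which is a null set.

Countably many balls $U$ cover all limits of this kind. An initialization leading to one of these limits lies in the image of one of the null sets under a finite composition of $\Psi_{\mathcal W}$ and $\Psi_{\mathcal C}$. There are countably many compositions, and locally Lipschitz maps preserve null sets. With Lemma 1(ii), this proves (ii).

Statements (iii) and (iv) follow from (i), (ii) and Lemmas 3 and 4. ∎

## Appendix D. Proof of Theorem 2

Estimates are relative to $\Lambda$, with exponents that do not depend on $p$. "Small" means at most $\Lambda^{-q}$ for a large enough absolute $q$, and $p$ is chosen last. Put $r=\|\widehat R-R_\circ\|$. The matrices $\widehat R$ and $A^{[k]}$ and their inverses are $O(1)$, since $r$ is small and $A^{[k]}A^{[k]\top}=R_\circ^{[k,k]}$.

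For a demixing tensor, define
$$G_k=W^{[k]}A^{[k]},\quad D_k=\operatorname{Diag}\big((\Sigma_1)_{1k},\dots,(\Sigma_N)_{1k}\big),\quad Y_k=G_kG_k^\top,\quad M_k=G_1D_kG_k^\top.$$
Call the tensor *separating* if $G_k=\Pi\,\Xi_k$ for one permutation matrix $\Pi$ and diagonal sign matrices $\Xi_k$. In that case, all blocks of $\mathbf WR_\circ\mathbf W^\top$ are diagonal.

### a) A criterion for separation

Suppose that $s$ is small and that, for all $k$,
$$Y_k-I=O(s),\qquad M_k-M_k^\top=O(s),\qquad\operatorname{off}M_2=O(s).\tag{12}$$
We show that $\mathcal W$ is within $O(s)$ of a separating tensor.

The orthogonal polar factor $U_k$ of $G_k$ is within $O(s)$ of $G_k$. We have $U_1D_2^2U_1^\top=M_2M_2^\top+O(s)=L+O(s)$ with $L$ diagonal. Hence
$$(U_1)_{nj}\big((D_2^2)_{jj}-L_{nn}\big)=O(s).$$
For each $n$, the second factor has modulus below $\kappa/2$ for at most one $j$. By orthogonality, $U_1$ is within $O(s)$ of a signed permutation matrix.

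For $k\ge2$, the relation $M_kM_k^\top-M_k^\top M_k=O(s)$ gives $[D_k^2,U_1^\top U_k]=O(s)$. By Assumption 1, $U_1^\top U_k$ is within $O(s)$ of a diagonal sign matrix. This proves the claim.

### b) The lowest sublevel sets

Let $z_\circ$ be the normalization of the true parameters $\big(((A^{[k]})^{-1})_k,(\Sigma_n^{-1})_n\big)$, so that $\Theta(z_\circ)=R_\circ^{-1}$. For $z\in\mathcal D_1$ with $s=\|\Theta(z)-R_\circ^{-1}\|$ small, we claim that
$$\operatorname{dist}(z,\mathcal Gz_\circ)\lesssim\|\Theta(z)-R_\circ^{-1}\|.\tag{13}$$

By Lemma 1(i), $\mathbf WR_\circ\mathbf W^\top=\mathbf C^{-1}+O(s)$, and the blocks of $\mathbf C^{-1}$ are diagonal. Rescale $z$ so that the rows of each $G_k$ have unit norm. The scaling factors are $\asymp1$, and (12) then holds. The rescaled $\mathcal W$ is thus within $O(s)$ of a separating tensor. The rescaled $\mathbf C=\mathbf W^{-\top}\Theta\mathbf W^{-1}$ is within $O(s)$ of the corresponding true precision matrix. Normalizing again gives (13).

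Letting $z\to z_\circ$ in (13) gives $\|v\|\lesssim\|d\Theta(z_\circ)v\|$ for all tangent vectors $v$. By (8), the Hessian at $z_\circ$ for the data $R_\circ$ has smallest eigenvalue $\gtrsim1$. The Hessian is $O(1)$-Lipschitz in $(z,\widehat R)$ within a small distance of $(z_\circ,R_\circ)$. Hence, for small $r$, $J_1$ is strongly convex with modulus $\gtrsim1$ on an open ball $\mathbb B\subset\mathcal D_1$ centered at $z_\circ$, of radius $\gtrsim1$.

By (1), $J(z)-J_{\rm low}\le s^2$ with $s$ small implies $\|\Theta(z)-R_\circ^{-1}\|\lesssim s+r$. By (13), we can therefore fix $s_0=\Lambda^{-q}$ such that, for small $r$,
$$\mathcal L:=\{z\in\mathcal D_1:\ J(z)\le J_{\rm low}+s_0^2\}\subset\mathcal G\mathbb B.$$
This set is nonempty, because $J(z_\circ)-J_{\rm low}\lesssim r^2$. So it contains all global minimizers of $J_1$. By strong convexity on $\mathbb B$, these are nondegenerate and form one orbit $\mathcal G\hat z$, and
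$$\operatorname{dist}(z,\mathcal G\hat z)^2\lesssim J(z)-J(\hat z)\lesssim\|\nabla J_1(z)\|^2\qquad(z\in\mathcal L).\tag{14}$$

### c) The first demixing loop

Since $C_n^{(0)}=I+O(t)$, we have $a\asymp1$. By (5), a step that fails the stopping test decreases $J$ by $\gtrsim\delta$. The lower bound on $\bar n_{\mathcal W}$ therefore forces the loop to end with a step that passes the test. By (4), $\mathcal W=\mathcal W^{(1)}$ satisfies
$$\|\nabla_{\mathcal W}J(\mathcal W,\mathcal C^{(0)})\|\lesssim\sqrt\delta\le t^3.$$
Moreover, $\langle\nabla_{\mathcal W}J,\mathcal W\rangle=\operatorname{tr}(\Theta\widehat R)-KN$ and $\operatorname{tr}(\Theta\widehat R)\gtrsim\|\mathcal W\|^2$. Hence $\|\mathcal W\|\lesssim1$, whatever $\mathcal W^{(0)}$ was.

Put $\widehat Y_k=W^{[k]}\widehat R^{[k,k]}W^{[k]\top}$, $\widehat M_k=W^{[1]}\widehat R^{[1,k]}W^{[k]\top}$ and $B=\operatorname{Diag}(1,\dots,N)$. Multiplying $\nabla_{W^{[k]}}J$ on the right by $W^{[k]\top}$ gives
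$$\widehat Y_k-\eta_k\widehat M_k=I+O(t^3)\qquad(k\ge2),\tag{15}$$
$$(I+tB)\widehat Y_1-\sum_{k\ge2}\eta_k\widehat M_k^\top=I+O(t^3).\tag{16}$$
We draw four consequences in turn.

1. Both equations give $\widehat Y_k=I+O(t)$.
2. The antisymmetric part of (15) gives $\eta_k(\widehat M_k-\widehat M_k^\top)=O(t^3)$. Thus $\widehat M_k-\widehat M_k^\top=O(t)$.
3. The antisymmetric part of (16) now gives $t[B,\widehat Y_1]=O(t^3)$. Thus $\operatorname{off}\widehat Y_1=O(t^2)$.
4. The off-diagonal part of (16) then gives $t\operatorname{off}\widehat M_2=O(t^2)$, since $\eta_k=t^2$ for $k\ge3$.

Removing the hats changes these matrices by $O(r)$. So (12) holds with $s=t+r$, and $\mathcal W^{(1)}$ is within $O(t+r)$ of a separating tensor.

### d) The first precision step

Let $\widehat\Sigma_n$ be the $K\times K$ submatrix of $\mathbf W\widehat R\mathbf W^\top$ with source indices $(n,n)$, at $\mathcal W=\mathcal W^{(1)}$. By part c), its eigenvalues are $\asymp1$, and the submatrices with distinct source indices are $O(t+r)$. The optimality condition of the first $\mathcal C$-step is
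$$(C_n^+)^{-1}=\widehat\Sigma_n+2\alpha(\operatorname{Diag}C_n^{(0)}-I)+\frac{2\alpha}{\gamma_{\mathcal C}}\big(C_n^+-C_n^{(0)}\big).$$
Dropping the positive term containing $C_n^+$ on the right shows that $\|C_n^+\|\lesssim1$. The equation then gives $(C_n^+)^{-1}=\widehat\Sigma_n+O(\alpha)$.

Consequently $\Theta(\mathcal W^{(1)},\mathcal C^+)^{-1}=\widehat R+O(t+r+\alpha)$, and the penalty is $O(\alpha)$. By (1) and descent,
$$F(z_1)-J_{\rm low}\lesssim t^2+r^2+\alpha.\tag{17}$$
For large $p$, the left side is below $s_0^2$. From $z_1$ on, all normalized iterates therefore lie in $\mathcal L$. By Theorem 1(i), the run converges to a critical point in $\mathcal L$, which is a global minimizer by (14). It is nondegenerate, so convergence is linear.

### e) The bound (7)

The rows of $\mathcal W^{(1)}$ and of its normalization have norms $\asymp1$, so $d^{(1)}_{n,k}\asymp1$. Call $i\ge1$ *regular* if $|\log(d^{(i)}_{n,k}/d^{(1)}_{n,k})|\le1$ for all $n,k$. Put $e_i=F(z_i)-F(\hat z)$.

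At a regular index, Lemma 5 applies with $\Omega$ a fixed power of $\Lambda$. We have $m_i\lesssim1$, and the penalty at $z_{i+1}$ is $O(\alpha)$. Lemma 5(c) and (14) give
$$e_{i+1}\le c\,(e_i-e_{i+1})+c\,\alpha,$$
where $c\ge1$ is a fixed power of $\Lambda$. If also $e_{i+1}>2c\alpha$, then $e_{i+1}\le\lambda e_i$ with $\lambda=2c/(2c+1)$.

Suppose that $1,\dots,i$ are regular and that $e_{i+1}>2c\alpha$. By monotonicity, the contraction applies at all these indices, so
$$\sum_{j=1}^i\sqrt{\Delta_j}\le\frac{\sqrt{e_1}}{1-\sqrt\lambda}\lesssim\sqrt{e_1}.$$
For large $p$, Lemma 5(a) and (17) show that $i+1$ is regular too. By induction, the contraction continues until $e_i\le2c\alpha$, and this bound then persists. Thus
$$e_i\le\max\{\lambda^{i-1}e_1,\ 2c\alpha\}\qquad(i\ge1).$$
Since $e_1\le\lambda$ and $J(z_i)-J(\hat z)\le e_i$, this gives the upper bound in (7). The lower bound follows from (14). ∎

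## Appendix E. Proof of Proposition 1

### a) Attracting minimizers

Let $z^*$ be a nondegenerate minimizer such that
$$\sigma_{\min}(W^{*[k]})^2>a(\mathcal C^*)\quad\text{for all }k.\tag{18}$$
At $z^*$, the first proximity operator is applied to the matrices $W^{*[k]}-a(W^{*[k]})^{-\top}$. Their singular values are $\sigma-a/\sigma>0$, which the operator maps back to $\sigma$. Both kinds of step therefore fix $z^*$ and are continuous near it.

Take a closed ball around $z^*$ on which $F$ is strongly convex. For small $\zeta>0$, each step maps the part of this ball where $F<F(z^*)+\zeta$ into the ball, and hence, by descent, into itself. By Theorem 1(i), all runs starting there converge to $z^*$. It thus suffices to find non-global nondegenerate minimizers satisfying (18).

### b) Case (i)

Split the datasets into the groups $\{1,2\}$ and $\{3,\dots,K\}$. Start from a model whose normalized precision matrices $C_n$ are block diagonal for this partition. Choose them so that, for $k\ne l$ in the same group, the numbers $(C_n)_{kl}^2$ are distinct in $n$.

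Obtain $z'$ from $z_\circ$ by exchanging SCVs 1 and 2 in the second group only. Then $\Theta(z')=R_\circ^{-1}$, and (3) gives $\mathcal N(\mathcal C')=\{0\}$. By Lemma 2, $z'$ is a nondegenerate minimizer for the data $R_\circ$. At this point, $W^{[k]}R_\circ^{[k,k]}W^{[k]\top}$ is diagonal with entries $(C_n'^{-1})_{kk}\ge1$. Hence $\sigma_{\min}(W^{[k]})^2\ge1/\varrho>a$.

By the implicit function theorem, $z'$ continues to a nondegenerate minimizer satisfying (18) for all nearby data. Now perturb the $\Sigma_n$ slightly so that Assumption 1 holds. By (13), the global minimizers for the new population covariance order the sources identically in all datasets. The continuation of $z'$ does not, so its cost is strictly larger. This strict inequality persists for nearby $\widehat R$.

### c) Case (ii)

Let $U_{12}=U_{23}=I_2$, and let $U_{13}$ be the rotation of angle $3\pi/8$. Let $R_\tau$ be the symmetric matrix with diagonal blocks $I_2$ and blocks $\tau U_{kl}$ for $k<l$. Suppose that $\|\widehat R-R_\tau\|<\tau^3$.

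Minimizing $J$ over $\mathcal C$ gives, up to a constant, $\widetilde J=\frac12\sum_n\log\det\widehat\Sigma_n+f$. Uniformly over tensors with unit rows,
$$\tau^{-2}\widetilde J=\tau^{-2}f-\psi+o(1)\quad(\tau\to0),\qquad\psi=\frac12\sum_n\sum_{k<l}\big(w_n^{[k]\top}U_{kl}w_n^{[l]}\big)^2.$$
By Hadamard's inequality, $f\ge0$, with equality exactly when all $W^{[k]}$ are orthogonal.

Let $\phi_k$ be the angle of $w_1^{[k]}$, and put $x=2(\phi_1-\phi_2)$ and $y=2(\phi_2-\phi_3)$. For orthogonal matrices,
$$2\psi=3+\cos x+\cos y+\cos(x+y-3\pi/4).$$
This function has a strict local maximum at $x=y=-5\pi/12$, with value $3+3\cos(5\pi/12)$. It takes the larger value $3+3\cos(\pi/4)$ at $x=y=\pi/4$.

Minimize $\widetilde J$ over the unit-row tensors whose $(x,y)$ lies in a small closed disc around the first point. A minimizer exists, since $f\to\infty$ at singular tensors. As $\tau\to0$, the expansion forces every minimizer to approach the orthogonal tensors, and forces its $(x,y)$ to approach the center of the disc.

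For small $\tau$, we thus obtain a local minimizer of $\widetilde J$ that is not global. Adjoining the optimal $\mathcal C$ and normalizing gives such a minimizer of $J_1$. It satisfies (18), because $\sigma_{\min}(W^{[k]})\to1$ while $a\to\gamma_{\mathcal W}<1$. It is nondegenerate whenever $\widehat R$ avoids the polynomial zero set of Lemma 3, which leaves a nonempty open set of data. ∎
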